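# Lower and Upper Bounds on the Extension Complexity of Cardinality Constrained Symresacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality constrained symresack is the convex hull of the binary vectors that lexicographically dominate their image under a permutation and obey a cardinality bound on each of its cycles. Hojny gave extended formulations and optimization algorithms of cubic size and running time for these polytopes. We study how far this can be improved. For $n$ variables and bounds at most $k$, we reduce both size and running time to $\mathcal O(nk\log n)$. Conversely, for every $\varepsilon>0$, every sufficiently large $k$, and every $n\ge 2k$, we construct an $n$-cycle whose $k$-packing, $k$-partitioning, and $k$-covering symresacks have extension complexity at least $nk^{1/2-\varepsilon}$. Thus, a single cardinality constraint can raise the extension complexity of a symresack from $\mathcal O(n\log n)$ to $n^{3/2-o(1)}$. For formulations that record the critical index, as Hojny's and ours do, we prove an almost matching worst-case lower bound of $nk^{1-\varepsilon}$ in the same range.

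## 1. Introduction

A symmetry $\gamma$ of a binary program can be handled by discarding every solution $x$ that is lexicographically smaller than $\gamma(x)$. Hojny and Pfetsch [11] introduced the convex hull of the remaining binary vectors, the *symresack* of $\gamma$, and showed how to optimize over it in almost linear time. To obtain stronger cutting planes, Hojny [10] added a packing, partitioning, or covering constraint for each cycle of $\gamma$. His approach is to split the feasible vectors according to their *critical index*, the first position in which $x$ and $\gamma(x)$ differ, and to solve knapsack problems for each index separately. If all cardinality bounds equal $k$, this yields running times and extended formulations of order $n^2k$, $n^2\min\{k,n-k\}$, and $n^2(n-k)$, respectively, see [10, Theorems 5 and 6].

These bounds suggest that cardinality constraints make symresacks much more complex, but they do not prove it. To our knowledge, they have not been improved for general $k$, and no superlinear lower bound is known.

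The lower bounds for knapsack polytopes by Pokutta and Van Vyve [15] and Avis and Tiwary [3] do not settle the matter. In a symresack, a knapsack item of weight $a$ occupies $a$ coordinates, and the weights in these constructions are far larger than the bounds they prove. Moreover, passing the dimension bound can be difficult for polytopes with compact formulations. For the spanning tree polytope, this was achieved only recently, see Pelleriti and Pokutta [14].

**Contribution and Outline.** After fixing notation (Section 2), we show that the knapsack problems of different critical indices can share most of their computation (Section 3). This improves all three bounds of [10] by a factor of order at least $n/\log n$.

The main part of the paper limits further improvements. We develop a tool for building permutations whose symresacks have prescribed faces (Section 4). With it, we show that the lexicographic order can simulate a sequence of subset sum problems with changing items and arbitrary targets. For large $k$ and $n\ge2k$, this yields an $n$-cycle for which every extended formulation has size at least $nk^{1/2-\varepsilon}$ (Section 5). Hence, formulations of almost linear size do not exist in general.

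Finally, we consider formulations from which the critical index can be read off linearly. These include all disjunctive formulations over the critical index. In the same range of $n$ and $k$, we prove a worst-case lower bound of $nk^{1-\varepsilon}$ for them (Section 6). For $k=\lfloor n/2\rfloor$, the optimal exponent of $n$ is therefore exactly $2$ in this class. For arbitrary formulations it lies between $3/2$ and $2$, and we do not determine it (Section 7). None of our results uses a complexity assumption.

## 2. Constrained Symresacks and Indexed Symresacks

In this section, we define the polytopes under investigation and collect the facts on extended formulations that we need.

Let $\gamma$ be a permutation of $[n]=\{1,\dots,n\}$ with cycle supports $Z_1,\dots,Z_q$, where fixed points count as cycles of length one. It acts on vectors by $\gamma(x)_i=x_{\gamma^{-1}(i)}$. The *critical index* $c(x)$ of $x\in\{0,1\}^n$ is the least $i$ with $x_i\ne\gamma(x)_i$, or $n+1$ if $x=\gamma(x)$. We write $x\succeq\gamma(x)$ if $c(x)=n+1$ or $x_{c(x)}=1$. Unit vectors are denoted by $e_j$, and $e_j\otimes z$ is the block vector with $z$ in block $j$ and zeros elsewhere.

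**Definition 1.** Let $k\in\mathbb Z_+^q$ with $k_\ell\le|Z_\ell|$, let $\sim\ \in\{\le,=,\ge\}$, and let
$$X_\gamma^{\sim k}:=\Big\{x\in\{0,1\}^n:\ x\succeq\gamma(x),\ \sum_{i\in Z_\ell}x_i\sim k_\ell,\ \ell\in[q]\Big\}.$$
The *constrained symresack* of [10] and the *indexed symresack* are
$$\mathrm P_\gamma^{\sim k}:=\operatorname{conv}X_\gamma^{\sim k}\qquad\text{and}\qquad \hat{\mathrm P}_\gamma^{\sim k}:=\operatorname{conv}\{(x,e_{c(x)}):x\in X_\gamma^{\sim k}\}.$$

If $\gamma$ is an $n$-cycle, then $k$ is a number and the only additional constraint is $\sum_{i=1}^n x_i\sim k$.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities describing a polyhedron of which $P$ is an affine image. Equations are not counted. It does not increase when passing to a face or to an affine image. In particular, $\operatorname{xc}(\mathrm P_\gamma^{\sim k})\le\operatorname{xc}(\hat{\mathrm P}_\gamma^{\sim k})$. The formulations in [10] use the disjunctive construction of Balas [4], with one multiplier for each critical index. Keeping these multipliers turns them into formulations of $\hat{\mathrm P}_\gamma^{\sim k}$.

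We call a subset $Y'$ of a finite set $Y$ of vectors *exposed* if some linear function is nonnegative on $Y$ and vanishes exactly on $Y'$. Then $\operatorname{conv}Y'$ is a face of $\operatorname{conv}Y$. An exposed subset of an exposed subset is exposed, as one sees by adding a large multiple of the first function to the second.

Our lower bounds rest on the rectangle covering bound, see Yannakakis [17] and Fiorini et al. [8]. Let $P$ be a polytope of positive dimension, and evaluate finitely many affine functions that are nonnegative on $P$ at finitely many points of $P$. The positive entries of the resulting matrix can be covered by $\operatorname{xc}(P)$ *rectangles*, i.e., submatrices all of whose entries are positive.

## 3. Faster Optimization and Smaller Extended Formulations

When the critical index increases by one, the associated knapsack problem changes in only a constant number of items. We exploit this with a segment tree over the critical indices, a standard device for offline dynamic problems, see Edelsbrunner and Overmars [6]. The decomposition by critical index is taken from [10, 11], and the passage from a dynamic program to a flow formulation is classical, see Martin et al. [13].

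**Theorem 2.** *Let $\kappa_\ell:=1+\min\{k_\ell,|Z_\ell|-k_\ell\}$. For each $\sim\ \in\{\le,=,\ge\}$, the polytopes $\hat{\mathrm P}_\gamma^{\sim k}$ and $\mathrm P_\gamma^{\sim k}$ have extension complexity*
$$\mathcal O\Big(\sum_{\ell=1}^q|Z_\ell|\,\kappa_\ell\log(2|Z_\ell|)\Big),$$
*and linear optimization over them takes the same number of arithmetic operations.*

*Proof.* Fix a cycle support $Z=Z_\ell$ with $m$ elements. For $c\in[n+1]$, let $X_\ell(c)$ consist of all $x\in\{0,1\}^Z$ such that

- $\sum_{i\in Z}x_i\sim k_\ell$,
- $x_i=x_{\gamma^{-1}(i)}$ for all $i\in Z$ with $i<c$, and
- $x_c=1$ and $x_{\gamma^{-1}(c)}=0$ if $c\in Z$.

The points of $X_\gamma^{\sim k}$ with critical index $c$ form the product $\prod_\ell X_\ell(c)$. Split $[n+1]$ into at most $2m+1$ *classes*, namely the singletons in $Z$ and the maximal intervals disjoint from $Z$. The set $X_\ell(c)$ depends only on the class of $c$. It is empty for $c=\max Z$, and we discard this class.

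The *blocks* of the class of $c$ are the components of the graph on $Z$ with edges $\{i,\gamma^{-1}(i)\}$ for $i\in Z$, $i<c$. If $c\in Z$, the two distinct blocks containing $c$ and $\gamma^{-1}(c)$ get the *domains* $\{1\}$ and $\{0\}$. All other blocks get the domain $\{0,1\}$. Thus, $X_\ell(c)$ arises by assigning each block a value from its domain, subject to the cardinality constraint.

Call a block together with its domain a *token*. Blocks only merge as $c$ grows, so at most $2m-1$ distinct blocks occur. A block has a restricted domain only in the last class in which it exists. Hence, there are $\mathcal O(m)$ tokens, and each is present in an interval of classes.

Take a balanced binary tree whose leaves are the classes in their natural order. Store each token at the $\mathcal O(\log 2m)$ maximal nodes all of whose leaves lie in its interval. The path from the root to a class then meets each token of this class exactly once, and it meets no other token. Expand every node into a path with one edge per stored token. The resulting tree has $\mathcal O(m\log 2m)$ edges.

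We attach a counter with values in $\{0,\dots,\kappa_\ell\}$ to this tree. It counts ones if $k_\ell\le m-k_\ell$ and zeros otherwise, and it stops at $\kappa_\ell$. Its final value thus decides the cardinality constraint. Define an acyclic digraph on the pairs of a tree node and a counter value. Along the edge of a token, there is one arc for each value in its domain, which updates the counter accordingly. Along other edges, the counter is kept. The source is the root with counter $0$, and the sinks are the leaves with a feasible counter value. This digraph has $\mathcal O(m\kappa_\ell\log 2m)$ arcs. Its paths from the source to the sinks of a class $C$ correspond to the points of $X_\ell(C)$.

The formulation consists of a unit flow in each of the $q$ digraphs and a vector $\lambda\in\mathbb R_+^{n+1}$. For every cycle and each of its classes $C$, the flow into the sinks of $C$ must equal $\lambda(C):=\sum_{c\in C}\lambda_c$. For a discarded class, this means $\lambda(C)=0$. We let $x_i$ be the total flow on the arcs that assign the value $1$ to a block containing $i$.

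Every vertex of $\hat{\mathrm P}_\gamma^{\sim k}$ arises in this way. Conversely, decomposing the flows into paths gives $x|_{Z_\ell}=\sum_C\lambda(C)\,x^{\ell,C}$, where $x^{\ell,C}\in\operatorname{conv}X_\ell(C)$ whenever $\lambda(C)>0$. If $C_\ell(c)$ is the class of $c$ for cycle $\ell$, then
$$(x,\lambda)=\sum_{c:\,\lambda_c>0}\lambda_c\Big(\big(x^{\ell,C_\ell(c)}\big)_{\ell\in[q]},\,e_c\Big)\in\hat{\mathrm P}_\gamma^{\sim k}.$$

To optimize, compute the tokens with their sizes and objective values by union-find. One longest path computation per digraph then gives the optimum over $X_\ell(C)$ for all classes $C$. As $c$ runs through $[n+1]$, the classes $C_\ell(c)$ change $\mathcal O(n)$ times in total. We maintain the sum of the finite optima and the number of infeasible cycles, select the best $c$, and trace back the paths. ☐

**Remark 3.** Covering constraints with $k=0$ are void. Hence, Theorem 2 bounds the extension complexity of every unconstrained symresack by $\mathcal O(n\log n)$.

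## 4. Comparison Trees and Hard Faces

This section provides the tools shared by both lower bounds. We first show that any sequence of comparisons forming a tree can be realized by an $n$-cycle. Afterwards, we introduce the polytopes that we will embed, as well as their encoding by subset sum problems.

**Lemma 4.** *Let $(v_1,v_1'),\dots,(v_{n-1},v_{n-1}')$ be ordered pairs that form a spanning tree on an $n$-element set $E$, and let $\Delta_j(x):=x_{v_j}-x_{v_j'}$. One can label $E$ by $[n]$ and choose an $n$-cycle $\gamma$ with the following property. For every nonconstant $x\in\{0,1\}^E$, the critical index is the least $j$ with $\Delta_j(x)\neq0$, and $x\succeq\gamma(x)$ if and only if $\Delta_j(x)=1$ for this $j$.*

*Proof.* We insert the tree edges in order and maintain a directed path through the elements of each component. In step $j$, add an arc from the last element of the path containing $v_j'$ to the first element of the path containing $v_j$. Label the head of this arc by $j$. After $n-1$ steps, a single path is left. Close it to a cycle and label its first element by $n$. Let $\gamma$ map the tail of each arc to its head.

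If $\Delta_1(x)=\dots=\Delta_{j-1}(x)=0$, then $x$ is constant on both paths joined in step $j$. Thus, $x_j-\gamma(x)_j=\Delta_j(x)$, which proves the assertion. ☐

**Example 5.** For the pairs $(a,b)$, $(c,b)$, $(b,d)$, we add the arcs $b\to a$, $a\to c$, $d\to b$, and finally $c\to d$. The elements $a,c,b,d$ receive the labels $1,2,3,4$, and $\gamma=(1,2,4,3)$. In position $2$, the permutation compares $x_c$ with $x_a$ instead of $x_b$. This is harmless, because position $2$ matters only if $x_a=x_b$.

It will be convenient to combine several coordinates into one weighted item.

**Definition 6.** A *comparison tree* consists of a set $W$ of *items* with sizes $\sigma\in\mathbb Z_{>0}^W$, a *root* $o\in W$, and a list of *comparisons* $(v_1,v_1'),\dots,(v_L,v_L')$ forming a spanning tree on $W$. Its *size* is $\sum_{w\in W}\sigma_w$.

A vector $z\in\{0,1\}^W$ *wins at* $j$ if $\Delta_j(z)=1$ and $\Delta_i(z)=0$ for all $i<j$. In this case, we put $\lambda(z):=e_j$, and we put $\lambda(0):=0$. For $k\ge1$, let $Y^k$ consist of the zero vector and all winning $z$ with $z_o=0$ and $\sigma^\top z\le k$.

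Let $F\subseteq Y^k$ satisfy $\sigma^\top z=k$ for all $z\in F$. We call $F$ a *$k$-face* if $F\cup\{0\}$ is exposed in $Y^k$. We call it an *indexed $k$-face* if this holds after each $z$ is replaced by $(z,\lambda(z))$.

For $m\ge2$ and $s\in[N]^m$, let $\chi(s)$ be the binary vector indexed by the tuples $(i,j,\alpha,\alpha')$ with $1\le i<j\le m$ and $\alpha,\alpha'\in[N]$ that has a one exactly if $s_i=\alpha$ and $s_j=\alpha'$. Every function of at most two entries of $s$ is a linear function of $\chi(s)$. Define
$$Q^p_{N,m}:=\operatorname{conv}\{e_j\otimes\chi(s):\ j\in[p],\ s\in[N]^m\}.$$

The next lemma uses the inequalities of Fiorini et al. [9] for the correlation polytope. Bounds of this kind are known from Lee et al. [12, Section 7], and we do not claim the lemma as a contribution. We give a short direct proof that removes sunflowers, in the spirit of Razborov [16].

**Lemma 7.** *For fixed $m\ge2$, sufficiently large $N$, and all $p\ge1$, we have $\operatorname{xc}(Q^p_{N,m})=\Omega\big(p\,(N/\log N)^m\big)$.*

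*Proof.* Identify $s$ with the set $\{(i,s_i):i\in[m]\}$. For $B\subseteq[m]\times[N]$, let $M(B,s):=(|s\cap B|-1)^2$, which is linear in $\chi(s)$. For each $j$ and $B$, there is thus a linear function with value $M(B,s)$ at $e_j\otimes\chi(s)$ and value $0$ at the vertices of all other blocks. These functions give a block diagonal matrix with $p$ copies of $M$, and no rectangle meets two copies. It therefore suffices to bound the number of rectangles needed for $M$.

Let $\mathcal B_i\times\mathcal S_i$, $i\in[R]$, be a covering of $M$, where we may assume $R\le N^m$. A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *kernel*. The remaining parts of its members are the *petals*. By Erdős and Rado [7], any family of more than $m!\,\pi^m$ sets of size $m$ contains a sunflower with $\pi$ members. Put $\pi:=\lceil3m2^m\ln N\rceil$, and remove such sunflowers from each $\mathcal S_i$ until at most $m!\,\pi^m$ sets remain. At most $N^{2m}$ sunflowers are removed in total.

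Call $B$ *good* if each removed sunflower has a petal that meets $B$ in exactly one element. The petals of a sunflower are nonempty and disjoint. Hence, a uniformly random $B$ fails to be good with probability at most $N^{2m}(1-2^{-m})^\pi\le N^{-m}$. The expected number of sets $s$ disjoint from $B$ is $(N/2)^m$, and the sets $B$ that are not good contribute at most $1$ to it. Thus, some good $B$ is disjoint from at least $(N/2)^m-1$ sets $s$.

For each such $s$, the entry $M(B,s)=1$ lies in some $\mathcal B_i\times\mathcal S_i$. Suppose $s$ belongs to a sunflower removed from $\mathcal S_i$. Its kernel is contained in $s$ and thus misses $B$. Some member $s'\in\mathcal S_i$ then has $|s'\cap B|=1$, so $M(B,s')=0$, a contradiction. Consequently, $R\cdot m!\,\pi^m\ge(N/2)^m-1$. ☐

The following criterion turns a single comparison tree into a lower bound for all $n\ge2k$.

**Proposition 8.** *Fix $m\ge2$ and let $N$ be sufficiently large. Suppose that a comparison tree of size at most $2k$ has a $k$-face that is mapped linearly onto the vertex set of $Q^T_{N,m}$. Then for every $n\ge2k$, there is an $n$-cycle $\gamma$ with*
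$$\operatorname{xc}(\mathrm P_\gamma^{\sim k})=\Omega\Big(\frac nk\,T\Big(\frac N{\log N}\Big)^m\Big),\qquad \sim\ \in\{\le,=,\ge\}.$$
*For an indexed $k$-face, the same bound holds for $\hat{\mathrm P}_\gamma^{\sim k}$.*

*Proof.* The partitioning polytope is a face of the other two, so we only consider equality constraints. Let $F$ be the $k$-face and let $f$ expose $F\cup\{0\}$.

Take $p:=\lfloor n/(2k)\rfloor\ge n/(4k)$ copies of the tree, and enlarge one root so that the total size is $n$. Replace each item $w$ by $\sigma_w$ elements that are connected by $\sigma_w-1$ *internal* comparisons. List the internal comparisons first. Continue with the comparisons of the copies $1,\dots,p$, where each item is represented by one of its elements. End with $p-1$ comparisons connecting the roots. Let $\gamma$ be the $n$-cycle given by Lemma 4.

We pass to exposed subsets of $X_\gamma^{=k}$. First, set all root elements to zero. Next, set the internal differences to zero one after the other. This is possible because each is nonnegative once its predecessors vanish. What remains are the tuples $(z^1,\dots,z^p)$ of vectors in $\{0,1\}^W$ with zero roots and total weight $k$ whose first nonzero member lies in $Y^k$.

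Now impose $f(z^j)=0$ for $j=1,\dots,p$ in turn. Assume inductively that $z^1,\dots,z^{j-1}\in F\cup\{0\}$. If one of these vectors lies in $F$, it uses up the entire weight, and $z^j=0$. Otherwise, $z^j$ is zero or the first nonzero member. In either case, $z^j\in Y^k$. Thus, $f(z^j)\ge0$, with equality if and only if $z^j\in F\cup\{0\}$.

In the end, exactly the points $e_j\otimes z$ with $j\in[p]$ and $z\in F$ remain. Hence, a face of $\mathrm P_\gamma^{=k}$ maps onto $Q^{pT}_{N,m}$, and Lemma 7 applies.

The argument for indexed faces is the same. Indeed, in each case of the induction, $\lambda(z^j)$ is the restriction of $e_{c(x)}$ to the comparisons of copy $j$. ☐

It remains to express the vectors $\chi(s)$ as solutions of a subset sum problem with small weights. We use Behrend's average-free sets [5], following Abboud et al. [1, 2]. The additional feature we need is that the items have two very different orders of magnitude.

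Fix $\mu\ge2$ and $\nu\in\{0,\mu\}$, and let $d:=\mu+\nu$. We introduce *small items* $(i,\alpha)$ for $i\in[\mu]$, $\alpha\in[N]$, and *large items* $(i,j,\alpha,\alpha')$ for $1\le i<j\le d$, $\alpha,\alpha'\in[N]$. For $s\in[N]^d$, let $y(s)$ be the incidence vector of the items $(i,s_i)$ and $(i,j,s_i,s_j)$. Its restriction to the large items is $\chi(s)$.

**Lemma 9.** *Let $N$ be the $\mu$-th power of an integer. There are integer item weights $a_v\ge2$, integer targets $b(\tau)$ for $\tau\in[N]^\nu$, and an integer $U=\Theta(N^{\mu+2})$ such that the following holds for all binary $y$.*

1. *We have $a^\top y=b(\tau)$ if and only if $y=y(s)$ for some $s$ with $(s_{\mu+1},\dots,s_d)=\tau$.*
2. *If $|a^\top y-b(\tau)|\le U$, then $y$ has exactly $\mu+\binom d2$ ones.*
3. *The small items have total weight $\mathcal O(N^{\mu+3})$, and the large items have total weight $\mathcal O(N^{d+7})$.*

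*The implied constants depend only on $\mu$. For $\nu=0$, there is a single target $b$.*

*Proof.* See Appendix A. ☐

## 5. A Lower Bound for Arbitrary Formulations

A single subset sum problem from Lemma 9 cannot give a superlinear bound, since it has fewer solutions than its total weight. The aim of this section is to reuse its large items many times. To this end, we let the critical index act as a clock that selects both the available items and the target.

**Proposition 10.** *Let $V\ne\varnothing$ be a finite set with integer weights $a_v\ge2$ of sum $A$, and let $\beta:=\lceil\log_2(2A)\rceil$. Let $J_v\subseteq[T]$, $v\in V$, be nonempty intervals, and let $b_1,\dots,b_T\in\{0,\dots,A\}$. If $k\ge3A+(\beta+1)(T+1)$, then some comparison tree of size at most $2k$ has a $k$-face with a coordinate projection onto*
$$S:=\big\{(e_t,y):\ t\in[T],\ y\in\{0,1\}^V,\ a^\top y=b_t,\ y_v=0\text{ if }t\notin J_v\big\}.$$

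*Proof.* Let $\xi_t$ be the number of $v\in V$ with $\min J_v>t$, and put $\theta_t:=2A-1-b_t-\xi_t$. Since $\xi_t\le A/2$, we have $0\le\theta_t<2^\beta$. The tree has the following items:

- the root $o$ and *clock items* $u_1,\dots,u_T$, all of size $1$;
- each $v\in V$, with size $a_v-1$;
- *switches* $w_{i,0}$ of size $1$ and $w_{i,1}$ of size $1+2^i$, for $0\le i<\beta$;
- a *ballast* $\bar o$ of size $G:=k-2A-\beta(T+1)\ge1$;
- one *helper* of size $1$ for each request made below.

A *request for $w=1$* is a comparison $(\eta,w)$, and a *request for $w=0$* is a comparison $(w,\eta)$, where $\eta$ is a new helper. The list of comparisons has $T$ phases. Phase $t$ consists, in this order, of

1. a request for $v=0$ for each $v\in V$ with $\min J_v=t$;
2. the *clock comparison* $(u_t,o)$;
3. a request for each switch $w_{i,\delta}$, asking for $1$ if bit $i$ of $\theta_t$ equals $\delta$ and for $0$ otherwise;
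4. the comparison $(o,v)$ for each $v\in V$ with $\max J_v=t$.

After the last phase, we append $(o,w)$ for all switches $w$ and for $w=\bar o$. Each helper is joined to its item, and every other item except $o$ is joined to $o$. Hence, we obtain a tree. Since $2^\beta<4A$, its size is
$$G+T+A+2^\beta+2\beta(T+1)<k+3A+(\beta+1)(T+1)\le2k.$$

Let $R$ be the set of positions of the requests, and let $j_t$ be the position of the $t$-th clock comparison. Define
$$f_t(z):=\sum_{j\in R,\ j>j_t}2^{-j}\Delta_j(z),\qquad C_t:=-\min_{z\in\{0,1\}^W}f_t(z).$$
Each power $2^{-j}$ exceeds the sum of all later ones. Thus, the sign of an item's coefficient in $f_t$ is determined by its first request after $j_t$. Consequently, $z$ minimizes $f_t$ if and only if

- (a) each item with a request after $j_t$ has the value asked for by the first such request, and
- (b) the helper of each request after $j_t$ has the opposite of the value asked for.

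At a minimizer, the first request after $j_t$ has difference $-1$. Such a request exists by Step 3, so $C_t>0$. Now consider
$$f(z):=\sum_{j\in R}2^{-j}\Delta_j(z)+\sum_{t=1}^TC_t\,z_{u_t}.$$
Since $z_o=0$, a nonzero $z\in Y^k$ wins at a request or at a clock comparison. If it wins at a request $j$, then $f(z)\ge2^{-j}-\sum_{j<i\le L}2^{-i}>0$. If it wins at $j_t$, then
$$f(z)=\big(f_t(z)+C_t\big)+\sum_{t'>t}C_{t'}z_{u_{t'}}\ge0.$$
Equality holds if and only if (a) and (b) are satisfied and the clock items form the vector $e_t$. We pass to the zero set of $f$. On it, $\sum_tz_{u_t}-z_{\bar o}$ is nonnegative, and we pass to the zero set of this function as well.

The remaining vectors that win at $j_t$ are exactly the vectors of weight at most $k$ of the following form.

- The root is $0$, the ballast is $1$, and the clock items form $e_t$. This contributes $G+1$ to the weight.
- The switches have the values requested in phase $t$. This contributes $\beta+\theta_t$.
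- The switch helpers of phases before $t$ equal their switches, and all other switch helpers satisfy (b). In both cases, $\beta$ helpers per phase are $1$. This contributes $\beta T$.
- If $\max J_v<t$, then $v$ and its helper are $0$. If $\min J_v>t$, then $v$ is $0$ and its helper is $1$. This contributes $\xi_t$.
- If $t\in J_v$, then $v$ and its helper have an arbitrary common value. This contributes $a^\top y$, where $y:=z|_V$.

By the choice of $G$ and $\theta_t$, the total weight is $\sigma^\top z=k+a^\top y-b_t$. Finally, we pass to the zero set of the nonnegative function $k\sum_tz_{u_t}-\sigma^\top z$. Apart from $0$, it consists of the above vectors with $a^\top y=b_t$. They form a $k$-face whose projection onto the clock items and $V$ is $S$. ☐

We apply this to three groups of variables, each taking about $\sqrt k$ values. The clock sees the first two groups and the large items see the last two. The first and third group are seen together by the small items, which are cheap enough to be renewed for every value of the first group.

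**Theorem 11.** *For every $\varepsilon>0$, there is $k_0$ such that for all $k\ge k_0$ and $n\ge2k$, some $n$-cycle $\gamma$ satisfies*
$$\operatorname{xc}(\mathrm P_\gamma^{\sim k})\ge nk^{1/2-\varepsilon},\qquad\sim\ \in\{\le,=,\ge\}.$$

*Proof.* Fix $\mu\ge8$ with $\frac{\mu-7}{2\mu+7}>\frac12-\varepsilon$, and apply Lemma 9 with $\nu=\mu$. Let $T:=N^{2\mu}$, and identify $[T]$ with the pairs $(h,\tau)\in[N]^\mu\times[N]^\mu$ in lexicographic order.

Let $V$ contain every large item, with interval $[T]$. For each $h\in[N]^\mu$, let it also contain a copy $(h,j,\alpha)$ of every small item $(j,\alpha)$, with the same weight and with interval $\{h\}\times[N]^\mu$. Put $b_{(h,\tau)}:=b(\tau)$. The total weight is
$$A=N^\mu\cdot\mathcal O(N^{\mu+3})+\mathcal O(N^{2\mu+7})=\mathcal O(N^{2\mu+7}).$$
All targets are attained, so they lie in $\{0,\dots,A\}$. Hence, Proposition 10 applies whenever $k\ge CN^{2\mu+7}$, where $C$ depends only on $\mu$. We choose $N$ as the largest $\mu$-th power satisfying this inequality. Then $N=\Theta(k^{1/(2\mu+7)})$.

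At each time, exactly one copy of every small item is available. By Lemma 9(1), the points of $S$ therefore correspond to the tuples $(h,s)\in[N]^\mu\times[N]^{2\mu}$, where the time is $(h,(s_{\mu+1},\dots,s_{2\mu}))$. Each entry of $\chi(h,s)$ is a linear function on $S$:

- An entry concerning $s_i$ and $s_j$ is the variable of a large item.
- An entry concerning $h_i$ and $h_j$, or $h_i$ and $s_j$ with $j>\mu$, is a sum of clock variables.
- For $j\le\mu$, the entry for $h_i=\alpha$ and $s_j=\alpha'$ is the sum of the variables of the items $(h',j,\alpha')$ with $h'_i=\alpha$.

Thus, $S$ is mapped linearly onto the vertex set of $Q^1_{N,3\mu}$. Proposition 8 gives the lower bound
$$\Omega\Big(\frac nk\Big(\frac N{\log N}\Big)^{3\mu}\Big)=\Omega\Big(n\,k^{\frac{\mu-7}{2\mu+7}}\,(\log k)^{-3\mu}\Big),$$
which exceeds $nk^{1/2-\varepsilon}$ for large $k$. ☐

## 6. A Lower Bound for Indexed Symresacks

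In an indexed symresack, any set of critical indices can be excluded by passing to a face. This allows us to copy the value of every item into a new coordinate in every phase, which leads to an almost tight bound.

**Theorem 12.** *For every $\varepsilon>0$, there is $k_0$ such that for all $k\ge k_0$ and $n\ge2k$, some $n$-cycle $\gamma$ satisfies*
$$\operatorname{xc}(\hat{\mathrm P}_\gamma^{\sim k})\ge nk^{1-\varepsilon},\qquad\sim\ \in\{\le,=,\ge\}.$$

*Proof.* Fix $\mu\ge8$ with $\frac{\mu-7}{\mu+7}>1-\varepsilon$, and apply Lemma 9 with $\nu=0$. Let $V$ be its set of $\Theta(N^2)$ items. Put $r:=\mu+\binom\mu2\le|V|$ and $T:=\lfloor U/|V|\rfloor=\Theta(N^\mu)$. The tree has the following items:

- the root $o$ and clock items $u_1,\dots,u_T$, all of size $1$;
- each $v\in V$, with size $a_v$;
- *followers* $v^t$ of size $1$, for $v\in V$ and $t\in[T]$;
- *counterweights* $w_1,\dots,w_T$ of size $r$;
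- a ballast $\bar o$ of size $k-1-rT-b$.

Phase $t$ consists of the comparisons $(v^t,v)$ for all $v\in V$, then $(o,w_t)$, and then the clock comparison $(u_t,o)$. After the last phase, we append $(o,v)$ for all $v\in V$, and $(o,\bar o)$. These comparisons form a tree.

All items except the ballast have total size $\mathcal O(N^{\mu+7})$. For a suitable $C=C(\mu)$, let $N$ be the largest $\mu$-th power with $k\ge CN^{\mu+7}$. Then the ballast has positive size, the tree has size at most $2k$, and $N=\Theta(k^{1/(\mu+7)})$.

We first set all entries of $\lambda(z)$ to zero except those of the clock comparisons, which we denote by $\lambda_1,\dots,\lambda_T$. On the remaining points, the functions
$$z_{u_t}-\lambda_t,\qquad\sum_{t'<t}\lambda_{t'}-z_{w_t},\qquad\sum_{t'=1}^T\lambda_{t'}-z_{\bar o},\qquad k\sum_{t'=1}^T\lambda_{t'}-\sigma^\top z$$
are nonnegative for all $t\in[T]$. We pass to their common zero set.

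Consider a remaining $z$ that wins in phase $t$. Its clock items form $e_t$, its ballast is $1$, and exactly the counterweights $w_{t+1},\dots,w_T$ are $1$. Let $y:=z|_V$, and let $\psi(z)$ be the number of followers with value $1$. The equation $\sigma^\top z=k$ reads
$$a^\top y-b=rt-\psi(z).\tag{1}$$
Both $rt$ and $\psi(z)$ lie between $0$ and $|V|\,T\le U$. By Lemma 9(2), the vector $y$ has exactly $r$ ones. The followers of the first $t$ phases equal their items, so $\psi(z)\ge rt$.

We may therefore pass to the zero set of the linear function $\psi(z)-r\sum_tt\lambda_t$. There, all later followers vanish, and (1) together with Lemma 9(1) gives $y=y(s)$ for some $s\in[N]^\mu$. Conversely, every pair $(t,s)$ defines a vector of weight $k$ that satisfies all these conditions. These vectors form an indexed $k$-face.

On this face, $z_{v^{t'}}$ equals $y(s)_v$ for $t'\le t$ and $0$ for $t'>t$. With $z_{v^{T+1}}:=0$, the differences $z_{v^{t'}}-z_{v^{t'+1}}$ for the large items $v$ form the vector $e_t\otimes\chi(s)$. Hence, the face is mapped linearly onto the vertex set of $Q^T_{N,\mu}$. Proposition 8 gives the lower bound
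$$\Omega\Big(\frac nk\,N^{2\mu}(\log N)^{-\mu}\Big)=\Omega\Big(n\,k^{\frac{\mu-7}{\mu+7}}\,(\log k)^{-\mu}\Big),$$
which exceeds $nk^{1-\varepsilon}$ for large $k$. ☐

Theorems 2, 11, and 12 combine as follows.

**Corollary 13.** *For each $\sim\ \in\{\le,=,\ge\}$, with maxima taken over all permutations of $[n]$ and all cardinality bounds,*
$$n^{3/2-o(1)}\le\max_{\gamma,k}\operatorname{xc}(\mathrm P_\gamma^{\sim k})\le\mathcal O(n^2\log n),\qquad n^{2-o(1)}\le\max_{\gamma,k}\operatorname{xc}(\hat{\mathrm P}_\gamma^{\sim k})\le\mathcal O(n^2\log n).$$
*Both lower bounds hold already for $n$-cycles with $k=\lfloor n/2\rfloor$.*

## 7. Conclusion

We have shown that the cubic bounds for cardinality constrained symresacks can be lowered to $\mathcal O(n^2\log n)$. In the worst case, a formulation that saves a further polynomial factor must give up the critical index, and no formulation can push the exponent below $3/2$.

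Three questions remain open. The first is the exact exponent for arbitrary formulations. The second is the time complexity of optimization, since our lower bounds concern extended formulations and not general algorithms. Finally, our cycles are constructed for the purpose and require large $k$. It would be interesting to know whether the monotone permutations observed in the experiments of [10] admit formulations of almost linear size for every $k$.

## Appendix A. Proof of Lemma 9

We need two auxiliary claims. The first enforces the choice of one item per group, and the second is Behrend's construction [5].

**Claim 14.** *For positive integers $r$ and $H$, let*
$$\rho_e:=(2r+2)H\big((r+1)^r+(r+1)^{e-1}\big),\qquad e\in[r].$$
*Suppose that items are divided into $r$ groups and that each weight in group $e$ differs from $\rho_e$ by at most $H$. If the weight of a set of items differs from $\sum_e\rho_e$ by at most $2H$, then the set contains exactly one item of each group.*

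*Proof.* Each item weighs more than $(2r+2)H(r+1)^r$, whereas the set weighs less than $(2r+2)H(r+1)^{r+1}$. Thus, it has at most $r$ items. Let $n_e$ of them belong to group $e$. Then $\sum_en_e\rho_e$ and $\sum_e\rho_e$ differ by at most $(r+2)H$. Both are multiples of $(2r+2)H$, so they are equal. Dividing by this number and comparing digits in base $r+1$ gives $n_e=1$ for all $e$. ◊

Write $N=g^\mu$, identify $[N]$ with $\{0,\dots,g-1\}^\mu$, and define
$$\varphi(\alpha):=\sum_{i=1}^\mu\alpha_i(dg)^{i-1}+\|\alpha\|_2^2\,(dg)^\mu.$$
With $\Lambda:=d\mu g^2(dg)^\mu$, we have $0\le\varphi(\alpha)<\Lambda/d$.

**Claim 15.** *If $\sum_{l=1}^{d-1}\varphi(\alpha^l)=(d-1)\varphi(\alpha)$, then $\alpha^1=\dots=\alpha^{d-1}=\alpha$.*

*Proof.* No carries occur in the lowest $\mu$ digits in base $dg$. Hence, $\sum_l\alpha^l=(d-1)\alpha$ and $\sum_l\|\alpha^l\|_2^2=(d-1)\|\alpha\|_2^2$. This implies $\sum_l\|\alpha^l-\alpha\|_2^2=0$. ◊

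We now define the weights. Put $U:=\Lambda^\mu=\Theta(N^{\mu+2})$. Let $\rho_1,\dots,\rho_\mu$ be the numbers of Claim 14 for $r=\mu$ and $H=U$, and let $\rho$ be their sum. Put
$$K:=N\rho+2U+1,\qquad U':=K\Lambda^\nu,\qquad\omega_i:=\begin{cases}\Lambda^{i-1},&i\le\mu,\\K\Lambda^{i-\mu-1},&\mu<i\le d.\end{cases}$$
Let $\rho'_{ij}$, $1\le i<j\le d$, be the numbers of Claim 14 for $r=\binom d2$ and $H=U'$, and let $\rho'$ be their sum. Indexing $\tau$ by $\mu+1,\dots,d$, we set
$$\begin{aligned}
a_{(i,\alpha)}&:=\rho_i-(d-1)\varphi(\alpha)\omega_i,\\
a_{(i,j,\alpha,\alpha')}&:=\rho'_{ij}+\varphi(\alpha)\omega_i+\varphi(\alpha')\omega_j,\\
b(\tau)&:=\rho+\rho'+(d-1)\sum_{i>\mu}\varphi(\tau_i)\omega_i.
\end{aligned}$$
A small weight lies in $(\rho_i-U,\rho_i]$, and a large weight lies in $[\rho'_{ij},\rho'_{ij}+U']$. In particular, all weights are at least $2$. There are $\mathcal O(N)$ small and $\mathcal O(N^2)$ large items. Since $K=\mathcal O(N^{\mu+3})$ and $U'=\mathcal O(N^{d+5})$, Statement 3 follows.

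Let $y$ be binary and suppose that $\delta:=a^\top y-b(\tau)$ satisfies $|\delta|\le U$. Denote the weight of the chosen small items by $A_1$, so that $|A_1-\rho|\le N\rho$. The last term in the definition of $b(\tau)$ lies in $[0,U')$. Hence, the weight of the chosen large items differs from $\rho'$ by at most $U+N\rho+U'\le2U'$. By Claim 14, exactly one large item is chosen for each pair $i<j$.

These items assign $d-1$ values in $[N]$ to each $i\in[d]$. Let $D_i\in[0,\Lambda)$ be the sum of their images under $\varphi$. Then
$$\delta=(A_1-\rho)+\sum_{i\le\mu}D_i\omega_i+\sum_{i>\mu}\big(D_i-(d-1)\varphi(\tau_i)\big)\omega_i.\tag{2}$$
The last sum is a multiple of $K$. The absolute values of the other three terms add up to at most $U+N\rho+U<K$. Thus, the last sum vanishes. Comparing digits in base $\Lambda$ gives $D_i=(d-1)\varphi(\tau_i)$ for $i>\mu$. By Claim 15, all values assigned to such an $i$ equal $\tau_i$.

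Equation (2) now yields $|A_1-\rho|\le2U$. By Claim 14, exactly one small item $(i,s_i)$ is chosen for each $i\le\mu$, which proves Statement 2. Moreover, (2) reduces to
$$\delta=\sum_{i\le\mu}\big(D_i-(d-1)\varphi(s_i)\big)\omega_i.$$
If $\delta=0$, comparing digits and applying Claim 15 once more shows that all values assigned to $i\le\mu$ equal $s_i$. Hence, $y=y(s)$ for $s=(s_1,\dots,s_\mu,\tau)$. Conversely, substituting such a vector gives $a^\top y(s)=b(\tau)$. This proves Statement 1. ☐
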